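\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{note}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{A Short Proof of the Balaji--Kumar Rate Bound for Codes with Strict Availability Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the rate bound of Balaji and Kumar for linear codes with
locality $r$, strict availability $3$ and connected Tanner graph. The proof shortens
the transposed code one coordinate at a time and applies one double count to the
coordinates that each step forces to zero. It shows that such an $[n,k]$ code, over
any field, satisfies $(2r+4)k\le(2r-1)n+r+1$. This inequality implies the original
bound for all parameters, including its floors and ceilings, and is strictly stronger
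for some of them.
\end{abstract}

\section{Introduction}
A symbol of a linear code can be repaired from $r$ other symbols when it occurs in a
parity check of weight at most $r+1$. Requiring several such checks for every symbol
limits the rate of the code. This paper concerns that limit when there are three
checks per symbol.

\paragraph{\textbf{Codes with Strict Availability}}
Consider an $m\times n$ matrix $H$ over a field $\mathbb{F}$ with $r+1$ nonzero
entries in every row and $t$ nonzero entries in every column, so that $m(r+1)=nt$.
Suppose that no two rows are both nonzero in more than one column. In the terminology
of \cite{BK}, the code $\mathcal{C}=\{\underline{c}:H\underline{c}^T=0\}$ has
locality $r$ and \emph{strict availability} $t$. It is called an $(n,k,r,t)_{sa}$
code, where $k=n-\operatorname{rank}(H)$. Its \emph{Tanner graph} joins a row of $H$
to a column whenever their common entry is nonzero.

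\paragraph{\textbf{The Transposed Code}}
We write $\mathcal{D}=\{\underline{y}\in\mathbb{F}^m:\underline{y}H=0\}$ for the code
with parity-check matrix $H^T$. Its dimension is $m-\operatorname{rank}(H)$, so an
upper bound on $\dim\mathcal{D}$ gives one on $k$.

\subsection{Background}
Locality was introduced by Gopalan et al.\ \cite{GHSY}, and a rate bound for general
availability is due to Tamo, Barg and Frolov \cite{TBF}. Balaji and Kumar
\cite[Theorem~1]{BK} proved a bound for $(n,k,r,3)_{sa}$ codes with connected Tanner
graph. This is the theorem that we reprove. Their argument, the only proof of it known
to us, runs a greedy algorithm on $H$. It follows the numbers of columns of weight
one, two and three in a growing submatrix through a recursion with five cases, and
then eliminates four families of auxiliary variables.

The transposed code is used for a different bound in \cite[Theorem~2]{BK}, and for
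binary codes by Kadhe and Calderbank \cite{KC}. Shortening at the closure of a set of
coordinates is a standard tool for codes with locality \cite{CM,KF}. Chains of closed
sets are also familiar from Steiner triple systems; see for instance the proof of
\cite[Theorem~1.3]{NS}. The chain used below is a close relative of the greedy
algorithm of \cite{BK}, which likewise uses connectivity to enlarge a set of rows. The
simplification lies in the analysis, where the single inequality \eqref{eq:layer}
replaces the recursion and the elimination.

\subsection{Our Contributions}
\begin{enumerate}
\item In Subsection~\ref{sec:proof} we prove the dimension bound \eqref{eq:main} for
$(n,k,r,3)_{sa}$ codes with connected Tanner graph, over any field. The proof uses no
result beyond the rank--nullity theorem.
\item In Subsection~\ref{sec:deduce} we deduce the bound \eqref{eq:BK} of Balaji and
Kumar exactly as they state it. We also give parameters for which \eqref{eq:main}
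yields the largest possible dimension and \eqref{eq:BK} does not.
\end{enumerate}

\section{Bounds on the rate of $(n,k,r,3)_{sa}$ codes}
For an $(n,k,r,3)_{sa}$ code over $\mathbb{F}_q$ with connected Tanner graph, the
bound of \cite[Theorem~1]{BK} reads
\begin{equation}\label{eq:BK}
\frac kn\le 1-\frac{3(1+L_1+L_2)}{(r+1)(3+L_1+2L_2)},
\end{equation}
where $m=3n/(r+1)$ and
\[
L_1'=\left\lceil\frac{(2r-1)m}{3(r+2)}-\frac1{r+2}-1\right\rceil,\qquad
L_2=\left\lfloor\frac{m-3-L_1'}{2}\right\rfloor,\qquad
L_1=m-3-2L_2 .
\]
We first prove a bound that involves no rounding.

\subsection{A Bound from Shortening the Transposed Code}\label{sec:proof}

\begin{thm}\label{thm:main}
Over any field, an $(n,k,r,3)_{sa}$ code with connected Tanner graph satisfies
\begin{equation}\label{eq:main}
k\le\frac{(2r-1)n+r+1}{2(r+2)} .
\end{equation}
\end{thm}

\begin{proof}
Let $\rho=\operatorname{rank}(H)=n-k$. Call the elements of $[m]=\{1,\dots,m\}$
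\emph{points}, and the supports of the $n$ columns of $H$ \emph{lines}. A line has
three points, a point lies on $r+1$ lines, and two points lie on at most one common
line.

For $X\subseteq[m]$, let $\cl(X)\supseteq X$ be the set of common zeros of the words
of $\mathcal{D}$ that vanish on $X$. A word of $\mathcal{D}$ that vanishes at two
points of a line also vanishes at the third, by the parity check that the
corresponding column imposes. Hence, if $A$ is a set of the form $\cl(X)$, or a single
point, then
\begin{equation}\label{eq:closed}
\text{no line has exactly two points in }A .
\end{equation}

\medskip\noindent\textbf{Shortening:}
Pick a point $x_0$ and put $A_0=\{x_0\}$. As long as $A_{i-1}\ne[m]$, connectivity
provides a line that meets both $A_{i-1}$ and its complement. Pick a point
$x_i\notin A_{i-1}$ on this line, and put
\[
A_i=\cl(\{x_0,\dots,x_i\})\supseteq A_{i-1},\qquad
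B_i=A_i\setminus A_{i-1},\qquad b_i=|B_i| .
\]
By \eqref{eq:closed}, the line has just one point in $A_{i-1}$ and all three in $A_i$.
Thus $b_i\ge2$. The process ends with $A_s=[m]$ for some $s\ge1$. Then only the zero
word of $\mathcal{D}$ vanishes at $x_0,\dots,x_s$, so
$m-\rho=\dim\mathcal{D}\le s+1$. Since $\sum_{i=1}^s b_i=m-1$, we get
\begin{equation}\label{eq:sums}
\sum_{i=1}^s(b_i-1)=m-1-s\le\rho,\qquad
\sum_{i=1}^s(b_i-2)=m-1-2s\le2\rho-m+1 .
\end{equation}

\medskip\noindent\textbf{Counting the Lines:}
Consider the lines contained in $A_i$ but not in $A_{i-1}$, and let $n_i$ be their
number, so that $\sum_{i=1}^s n_i=n$. By \eqref{eq:closed}, each of them has at least
two points in $B_i$. A point of $B_i$ therefore lies on at most $b_i-1$ of them,
because they join it to distinct other points of $B_i$. It also lies on at most $r+1$
of them. Count the incidences between these lines and $B_i$, using the first bound for
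two points of $B_i$ and the second for the other $b_i-2$:
\begin{equation}\label{eq:layer}
2n_i\le2(b_i-1)+(r+1)(b_i-2).
\end{equation}
Summing over $i$ and applying \eqref{eq:sums} gives
\begin{equation}\label{eq:total}
2n\le2\rho+(r+1)(2\rho-m+1).
\end{equation}
As $(r+1)m=3n$, this says $2(r+2)\rho\ge5n-r-1$, which is \eqref{eq:main}.
\end{proof}

\subsection{The Bound of Balaji and Kumar}\label{sec:deduce}

\begin{cor}[{\cite[Theorem~1]{BK}}]\label{cor:BK}
Over any field, an $(n,k,r,3)_{sa}$ code with connected Tanner graph satisfies
\eqref{eq:BK}.
\end{cor}

\begin{proof}
Let $\rho=n-k$ and $u=2\rho-m+1$. Substituting $2\rho=u+m-1$ and $n=(r+1)m/3$ in
\eqref{eq:total} gives
\[
u\ge\frac{(2r-1)m}{3(r+2)}+\frac1{r+2} .
\]
Since $u$ is an integer, $u\ge L_1'$. Hence the integer $m-2-\rho=(m-3-u)/2$ is at
most $L_2$, that is,
\[
n-k\ge m-2-L_2=1+L_1+L_2 .
\]
Dividing by $n=(r+1)(3+L_1+2L_2)/3$ yields \eqref{eq:BK}.
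\end{proof}

\begin{note}\textbf{Tightness of the bound:}
The binary $[7,3]$ simplex code, with the incidence matrix of the Fano plane as $H$,
has $r=2$ and meets \eqref{eq:main} with equality. For $r=3$ and $n=20$ we have $m=15$
and $L_1'=L_2=L_1=4$. Here \eqref{eq:BK} gives $k\le11$, while \eqref{eq:main} gives
$k\le10$. The value $10$ is attained by the binary code of Wang, Zhang and Liu
\cite{WZL}, whose parity-check matrix records the inclusions of pairs in triples of a
six-element set and has a connected Tanner graph. For large $r$, on the other hand,
both \eqref{eq:BK} and \eqref{eq:main} are weaker than \cite[Theorem~2]{BK} and, over
$\mathbb{F}_2$, than \cite[Corollary~4]{KC}.
\end{note}

\begin{example}
Let $r=2$, and allow the Tanner graph to be disconnected. A component with $n'$ columns
has $n'$ rows, and $n'\ge7$ because the three lines through a point cover seven points.
By \eqref{eq:main}, the component contributes at most $3(n'+1)/8\le3n'/7$ to the
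dimension. So every $(n,k,2,3)_{sa}$ code, over any field, has rate at most $3/7$.
Kadhe and Calderbank \cite[Theorem~2]{KC} proved this for binary codes whose length is
a multiple of $7$, and in that setting they also determined the codes attaining it.
\end{example}

\end{document}
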